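# A Polynomial-Time (log n)^{O(log log n)}-Approximation for Inverse Generalized Maximum Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse generalized maximum flow problem (IGMF) asks for the cheapest change of capacities that makes a given flow optimal in a network with gains and losses. Under the weighted $l_1$ norm and the sum-type Hamming distance it is strongly NP-hard, and the known heuristic has no performance guarantee. For both distances and arbitrary positive rational gains, we give a randomized algorithm with expected polynomial running time and approximation ratio $(\log n)^{O(\log\log n)}$, where $n$ is the number of nodes. The ratio does not depend on the gains, capacities or weights. For every fixed $\varepsilon>0$, the method also gives a polylogarithmic ratio in expected time $n^{O(\log^\varepsilon n)}$ times a polynomial in the input length.

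**Keywords:** generalized maximum flow; inverse optimization; approximation algorithm; negative cycles; Hamming distance

## 1. Introduction

In a generalized network, the flow entering an arc is multiplied by a gain factor before it reaches the head. Tayyebi and Deaconu [1] introduced the corresponding inverse problem, in which capacities are modified so that a prescribed flow becomes maximum. They solved it in $O(mn\log n)$ time under max-type distances. Under the sum-type distances $l_1$ and $H_1$, they proved strong NP-hardness and proposed a heuristic. We know of no published approximation algorithm for these two cases.

Several related problems have been studied. The additive counterpart is the capacity inverse minimum cost flow problem, which is NP-hard under $l_1$ [2] and APX-hard under $H_1$ [3]. It amounts to deleting arcs so that no negative cycle remains, and Bérczi et al. [4] analyzed the parameterized complexity of that task. The special case of feedback arc set has an $O(\log n\log\log n)$-approximation [5,6], and a recent preprint [7] rules out constant ratios unless P = NP. Another special case is length-bounded cut. There the best published ratio we know of, for unit lengths and weights, is $O(n^{2/3})$, which matches the gap of the usual linear relaxation [8]; see also [9].

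In this paper, we prove the following result.

**Theorem 1.** *Let $2\le\kappa\le\log n$ be an integer. There is a randomized algorithm that, given a feasible instance of IGMF under weighted $l_1$ or $H_1$ with rational data and positive gains, returns a feasible solution of cost at most*
$$(\log n)^{O(\log\log n/\log\kappa)}\cdot\mathrm{OPT}.$$
*Its expected running time is $n^{O(\kappa)}$ times a polynomial in the input length.*

The choices $\kappa=2$ and $\kappa=\lceil\log^\varepsilon n\rceil$ give the statements in the abstract.

The proof borrows several ideas. The relaxation uses local distributions in the style of Sherali and Adams [10]. Generating only the part of a hierarchy that the rounding needs goes back to Guruswami and Sinop [11]. We bound the size of that part with doubly exponential size classes, as in Seymour [5], and with the dyadic argument behind the Rademacher–Menshov inequality. The rounding uses random shifts as in Miller, Peng and Xu [12], and staircase functions suggested by laminates in the calculus of variations. The outer algorithm combines scaling of potentials [13] with the round-or-cut method [14]. We use as black boxes the polynomial solvability of convex quadratic programs [15] and the ellipsoid method [16].

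Section 2 restates IGMF as an arc deletion problem. Sections 3–5 define, solve and round a relaxation for difference constraints with small integer values. Section 6 handles arbitrary gains and proves Theorem 1. Section 7 concludes.

Throughout, $n$ exceeds a suitable absolute constant, since smaller instances can be enumerated.

## 2. IGMF as an Arc Deletion Problem

Let $f$ be a feasible flow in a network with $n$ nodes, $m$ arcs, source $s$, sink $t$, capacities $u$ and gains $\gamma$. There are no loops or parallel arcs. The capacity of an arc $e$ may be decreased by at most $\delta(e)$. The residual network $G_f$ consists of the arcs with $f(e)<u(e)$. A cycle is *flow-generating* if the product of its gains exceeds one.

We use the optimality condition of Onaga [17], in the form used in [1]: $f$ is maximum if and only if $G_f$ has no $s$–$t$ path and no flow-generating cycle from which $t$ can be reached.

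Thus the only useful modification is to lower $u(e)$ to $f(e)$, which deletes $e$ from $G_f$. This is allowed when $u(e)-f(e)\le\delta(e)$, and we then call $e$ *removable*. Its cost $w_e$ is the weight of $e$ under $H_1$, and that weight times $u(e)-f(e)$ under $l_1$. We delete removable arcs of zero cost at once and assume $\mathrm{OPT}>0$. Let $F^*$ be an optimal set of deleted arcs.

There is a rational $\zeta>0$ of polynomial bit length such that every flow-generating simple cycle has log-gain at least $\zeta$. Choose rational lengths with
$$-\ln\gamma(e)\le c_e\le-\ln\gamma(e)+\zeta/(2n).$$
A simple cycle is then negative exactly when it is flow-generating, and in that case its length is at most $-\zeta/2$.

## 3. A Relaxation for Small Integer Values

In Sections 3–5, $V$ is a set of at most $n$ variables $x_v\in\{0,\dots,n\}$. We are given at most $n^2$ *elements*, of two kinds.

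- A *constraint* $e$ reads $x_{e^+}-x_{e^-}\le\ell_e$ for an integer $\ell_e\ge0$. It comes with a bound $z_e\ge0$ on its probability of violation.
- A *twin* $e=(v,v')$ requires $x_{v'}-x_v\in\{0,1\}$. It comes with a bound $q_v\le1/2$ on the probability that $x_{v'}=x_v$. We put $e^+=v$ and $e^-=v'$.

Let $\eta_i=2^{-16\kappa^i}$, and let $K$ be the least integer with $\eta_K<n^{-2}$. Set
$$L=\lceil\log_2n\rceil,\qquad\theta=L^{-2},\qquad\Lambda=4L^4,\qquad B=\Lambda^{2K+6}.$$
Then $B=(\log n)^{O(\log\log n/\log\kappa)}$.

The relaxation is indexed by a tree of *cells*. A cell $C$ has two parameters $\sigma$ and $p$. For each $T\subseteq V$ with $|T|\le3$, it has a nonnegative measure on the tuples $(l,h,x_T)$, where $0\le l\le h\le n$ are integers. These *tables* must be consistent under marginalization. Their entries are the variables of a linear system.

Write $y_v=\min(h,\max(l,x_v))$. Let $M_C$ be the total mass of the tables, and put
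$$P_C(v)=\int y_v,\qquad D_C(v,v')=\int|y_v-y_{v'}|.$$
The tables on triples make $D_C$ a pseudometric. For a multiset $S$, we write $P_C(S)$ and $D_C(S,v)$ for the averages over $S$.

The root cell has mass 1, interval $[l,h]=[0,n]$ and $p=1$. Its $\sigma$ is the least power of $B$ exceeding $n$. Its tables must obey the twin requirements and the bounds $z_e$ and $q_v$.

Cells are alternately *upper* and *lower*, and the root is upper. Put $a=\sigma/(4B)$. Children are specified by multisets $S$ of variables, called *centers*. In the rules below, $r$ is uniform in $S$.

- An upper cell has one child for $S$, with the same parameters. Its measure is $1-\theta$ times the image under $h\mapsto\min(h,y_r+a)$, plus $2\theta$ times the image under $h\mapsto y_r$.
- A lower cell forms $1-\theta$ times the image under $l\mapsto\max(l,y_r-a)$, plus $2\theta$ times the image under $l\mapsto y_r$. The part of this measure with $h-l\le\sigma/B$ is the *near child*, with parameters $(\sigma/B,p)$. The rest is the *far child*, with parameters $(\sigma,p/B)$.

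These rules prescribe a child's tables for $|T|\le2$ as linear functions of its parent's tables. The child's tables on triples are new variables.

In every cell $h-l\le\sigma$, so $D_C\le\sigma M_C$. An upper cell is a *leaf* if $\sigma\le B^3$ or $p\le n^{-12}$. The depth of the tree is therefore $O(\log n/\log B)=o(L)$.

**Lemma 1.** *Suppose that an assignment $x$ obeys the twin requirements, that $z_e\ge1$ for each constraint it violates, and that $q_v\ge1$ whenever $x_{v'}=x_v$. Then the linear system with these bounds is feasible for every tree.*

**Proof.** In each cell, take the point mass at $x$ together with the measure on intervals produced by the rules. □

**Lemma 2.** *Let $\Pi_S$ be the sum of $P_{C'}$ over the one or two children $C'$ of $C$ specified by $S$. Then*
$$\Pi_S(v)-\theta P_C(S)=P_C(v)\mp d_S(v),\qquad\theta D_C(S,v)\le d_S(v)\le D_C(S,v),$$
*with the minus sign at upper cells and the plus sign at lower cells.*

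**Proof.** At an upper cell, $d_S(v)$ is the integral of
$$\theta|y_v-y_r|+(1-\theta)(y_v-y_r-a)_+,$$
averaged over $r\in S$. The lower case is symmetric. □

## 4. An Algorithm for Solving the Relaxation

The useful centers depend on the solution, which changes whenever cells are added. We stabilize it with a quadratic objective and use centers that withstand small changes.

For a cell with parameters $(\sigma,p)$, let $\rho_j=\sigma pB^{-2}\Lambda^{-j}$. Define
$$R_i=\rho_{i+2}\ \text{ at an upper cell},\qquad R_i=\rho_{K+4+i}\ \text{ at a lower cell}.$$
The *anchor* of an element $e$ is $e^+$ at upper cells and $e^-$ at lower cells. The distance between two elements means the distance between their anchors. A set of elements serves as a center through its multiset of anchors.

Each cell has a growing list $U_C$ of elements, a *capacity* $k_C$, and a weight
$$\omega_C=\lambda^{-\operatorname{depth}(C)}(k_C/n^2)^{4\kappa},\qquad\lambda=B^{20}.$$
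The root lists all elements and has capacity $n^2$. The *coordinates* of $C$ are:

- the number $M_C/p$, with weight $\omega_C$;
- for each pair $e,e'\in U_C$, the number $D_C(e,e')/(\sigma p)$, with weight $\omega_C/k_C^2$.

We store a *snapshot* of each coordinate and update it whenever it is wrong by more than $B^{-4}$. Let $\hat D$ denote the stored distances, multiplied back by $\sigma p$. A non-leaf cell is *open* if its mass snapshot is at most 3. In an open cell, $M_C\le4p$ and $\hat D\le5\sigma p$.

An open cell of capacity $k$ maintains centers in *stages* $i=0,\dots,K$. To *build* stage $i$, repeat the following while possible: find an element of $U_C$ with at least $\eta_ik$ elements of $U_C$ not yet used in this stage within $\hat D$-distance $R_i$, and make those elements a center. A stage has at most $1/\eta_i$ centers.

An element $e\in U_C$ is:

- *covered* by stage $i$ if $\hat D(S,e)\le5R_i$ for a center $S$ of that stage;
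- *eligible* for a center $S$ of stage $i$ if no earlier stage covers it and $\hat D(S,e)\le R_{i-1}/20$;
- *dirty* for stage $i$ if, since that stage was last built, it has joined $U_C$ or more than $\eta_ik/B^4$ of its distance snapshots have been updated.

The children of a center have capacity $k$ in stage 0, and $4\eta_{i-1}k$ in stage $i\ge1$. To *retire* a cell is to remove it and its descendants from the tree and the objective. Their variables and linear constraints are kept.

**Algorithm 1: Generating the relaxation**

**Input:** The elements and the bounds $z,q$.
**Output:** A tree with a feasible solution, or an infeasible linear system.

Start with the root and repeat the following round.

1. Minimize the weighted sum of squares of the current coordinates over the linear system. Stop if the system is infeasible.
2. Process, from the top down, the cells that existed in Step 1 and have not been retired:
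   - Initialize or update the snapshots. If the cell is not open, retire its children and go to the next cell.
   - If this is its first round or its mass snapshot was updated, build all stages. Otherwise, find the first stage $i$ with more than $\eta_ik_C$ dirty elements, if there is one, and rebuild stages $i,\dots,K$. Retire the children of discarded centers.
   - Add each element to the lists of the children of every center for which it is eligible. Create these children if necessary.
3. Stop if no cell was created in this round.

**Lemma 3.** *After an open cell is processed, every element of its list is covered. Every list satisfies $|U_C|\le k_C$.*

**Proof.** We argue from the top down. Call $e$ *dense* for stage $i$ if at least $\eta_ik$ elements were within $\hat D$-distance $R_i$ of it when the stage was built. One of these elements belongs to a center $S$. By the triangle inequality, $\hat D(S,e)\le4R_i$ at that time.

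While $e$ is not dirty, its average distance to any center of stage $i$ varies by at most $5\sigma p/B^4\le R_K$. Hence a dense element is covered as long as it is not dirty.

Since $\eta_Kk<1$, processing leaves no element dirty for stage $K$, and all elements are dense for it. This proves the first claim.

Now let $S$ be a center of stage $i\ge1$. Among the elements passed to its children so far, at most $2\eta_{i-1}k$ are currently dirty for stage $i$ or $i-1$. Let $Y$ consist of the others. Each has $\hat D(S,e)\le R_{i-1}/20+R_K$, so their current pairwise $\hat D$-distances are at most $R_{i-1}$.

Take $e\in Y$. It was at some time uncovered by stage $i-1$, so it is not dense for that stage. At most $\eta_{i-1}k$ of its snapshots have changed since the stage was built, and all members of $Y$ were present then. Thus $|Y|\le2\eta_{i-1}k$, as required. For stage 0 the bound is immediate. □

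**Theorem 2 (the complexity).** *Algorithm 1 creates $n^{O(\kappa)}$ cells. Its running time is $n^{O(\kappa)}$ times a polynomial in the input length.*

**Proof.** Consider the first $T\le2^B$ rounds, and let $W$ be the total weight of the cells created in them. Let $\mathcal U$ be the sum, over all snapshot updates, of the weight of the updated coordinate. We bound each quantity in terms of the other.

*Updates pay for new cells.* Let $\nu_C$ be the number of mass updates in $C$, plus the number of distance updates divided by $k_C^2$. For stage $i$ to have too many dirty elements, there must be at least $\eta_ik_C/2$ insertions or $\eta_i^2k_C^2/(4B^4)$ distance updates since its last build. Counting also the builds caused by earlier stages and mass updates, stage $i$ is built $O(B^4\eta_i^{-2})(1+\nu_C)$ times.

Each build leads to at most $2/\eta_i$ children. Moreover, $(4\eta_{i-1})^{4\kappa}\le\eta_i^{7/2}$, and $\eta_0$ is a constant. Summing over stages and cells gives
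$$W\le1+O(B^4/\lambda)(W+\mathcal U).\tag{1}$$
The same calculation shows that the children of $C$ present at any one time have total weight $O(\omega_C/\lambda)$.

*The objective pays for updates.* Let $\xi_j$ be the solution in round $j$, and let $Q_j$ be its objective function. Let $\Phi_j$ be the contribution to $Q_j(\xi_j)$ of the cells that survive that round. Every surviving cell other than the root has an open parent, so its coordinates are at most $8B$. Thus $\Phi_j=O(B^2W)$.

Fix $j<j'$. The restriction of $\xi_{j'}$ is feasible in round $j$. By optimality of $\xi_j$,
$$\sum_{c\text{ in }Q_j}\operatorname{wt}(c)\bigl(c(\xi_{j'})-c(\xi_j)\bigr)^2\le Q_j(\xi_{j'})-Q_j(\xi_j).\tag{2}$$

The terms of $Q_j$ whose cells survive round $j'$ contribute at most $\Phi_{j'}$ at $\xi_{j'}$. Group the other terms by their highest retired ancestor $A$. The parent of $A$ survives, and $M/p$ grows by a factor of at most $2B$ per level. Hence, at $\xi_{j'}$, a coordinate $d$ levels below $A$ is at most $16B^2(2B)^d$. The cells present at that level in round $j$ have total weight $\omega_A(O(1)/\lambda)^d$. The whole group therefore contributes $O(B^4\omega_A)$.

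Consequently, the right side of (2) is at most
$$\Phi_{j'}-\Phi_j+O(B^4)\sum_{A\text{ retired in rounds }j,\dots,j'}\omega_A.$$
Over the dyadic time intervals of any one length, these bounds sum to $O(B^4W)$.

Apart from its first update, each update of a coordinate records a change greater than $B^{-4}$ over an interval throughout which that coordinate occurs in the objective. For a fixed coordinate, these intervals have disjoint interiors. Split each into $O(\log(2T))$ dyadic intervals and apply the Cauchy–Schwarz inequality. The first updates have total weight at most $2W$, so
$$\mathcal U=O\bigl(B^{12}\log^2(2T)\bigr)W=O(B^{14})W.$$

By (1), $W\le2$. A created cell has a nonempty list, so $k_C\ge1$. Its depth is $O(\log n/\log B)$, so its weight is at least $n^{-O(\kappa)}$. At most $n^{O(\kappa)}$ cells are therefore created.

Every round except the last creates a cell, so the algorithm stops well before round $2^B$. Each round solves one convex quadratic program whose data have polynomial bit length. □

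## 5. Rounding the Relaxation

Suppose Algorithm 1 returns a solution. We define a random function $\varphi_C:V\to\mathbb R$ for each cell, from the bottom up. All random choices are independent. If $C$ is not open, set $\varphi_C=P_C$.

Otherwise, put $\beta=R_{K+1}$. For each center $S$ that has children, draw a standard Gumbel variable $g_S$, and let $i(S)$ be its stage. At an upper cell, with child $C_S$ for $S$, set
$$\varphi_C=\max\Bigl(P_C,\ \max_S\bigl[\varphi_{C_S}-\theta P_C(S)+8R_{i(S)}+\beta g_S\bigr]\Bigr).$$
At a lower cell, set
$$\varphi_C=\min\Bigl(P_C,\ \min_S\bigl[\varphi_{\mathrm{near}(S)}+Z_S\circ\varphi_{\mathrm{far}(S)}-\theta P_C(S)-8R_{i(S)}-\beta g_S\bigr]\Bigr).$$
If some $|g_S|>L^3$, the cell *aborts* and uses $\varphi_C=P_C$ instead. The probability that any cell aborts is $n^{-\omega(1)}$.

Here $Z_S$ is a continuous staircase with $Z_S(0)=0$. Its derivative has period $\varpi=\sigma pB^{-3}$. It equals $B$ on a uniformly shifted interval occupying a $1/B$ fraction of the period, and is zero elsewhere. Thus $|Z_S(b)-b|\le\varpi$. For $d\ge0$, the increment $d'=Z_S(b+d)-Z_S(b)$ satisfies
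$$0\le d'\le Bd,\qquad\mathbb Ed'=d,\qquad\Pr[d'>0]\le1/B+d/\varpi.\tag{3}$$

Let $\varepsilon=9/\Lambda$. The *winner* at a variable is the center that attains the inner maximum or minimum there.

**Lemma 4.** *Always $\|\varphi_C-P_C\|_\infty\le9R_0$. If $C$ is open and $e\in U_C$, then the following hold at the anchor of $e$.*

1. *Unless $C$ aborts, the winner determines $\varphi_C$, and $e$ is eligible for the winner.*
2. *There is a fixed probability distribution $\pi$ on the centers such that, conditional on all child functions and staircases, $S$ wins with probability between $e^{-2\varepsilon}\pi(S)$ and $e^{2\varepsilon}\pi(S)$.*

**Proof.** By induction and the choice of radii, replacing the child functions by their functions $P$, and the staircase by the identity, changes a bracket by at most $\varepsilon\beta$. Lemma 2 now gives the error bound.

Give $S$ the score $8R_{i(S)}-d_S(e)$. If $i$ is the first stage covering $e$, some center with children has score at least $2R_i$. Without an abort, the noise and the child errors total at most $(L^3+1)\beta\le R_K/4$. The winner therefore has score at least $R_i$ and beats $P_C$. Its stage is at most $i$, and $\theta D_C(S,e)\le8R_{i(S)}$. Hence $e$ is eligible for it.

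Finally, with Gumbel noise, an option wins with probability proportional to the exponential of its value divided by $\beta$. Take $\pi(S)$ proportional to $\exp(\operatorname{score}(S)/\beta)$. □

The choice of anchors has the following consequence. Unless the cell aborts, the increment $\varphi_C(e^+)-\varphi_C(e^-)$ is at most the corresponding increment of the winning bracket.

An element $e$ *stops* at an upper cell if the cell is a leaf or $D_C(e^+,e^-)>\rho_1$. It *reaches* the root. If it reaches a cell and does not stop there, it also reaches the children of all centers for which it is eligible.

**Lemma 5.** *A reached far child has mass at most its own parameter $p$. Every reached cell has $M_C\le2p$, and so is open unless it is a leaf.*

**Proof.** Suppose that $e$ passes through a center $S$ of an upper cell with parameters $(\sigma,p)$, and then through a center $S'$ of the lower child. In the upper cell,
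$$D(S,e^-)\le D(S,e^+)+D(e^+,e^-)\le2\rho_1.$$
Truncation ensures $h\le y_r+a$. Hence, in the lower cell,
$$\int(h-y_{e^-}-a)_+\le4\rho_1.$$
Eligibility also gives $D(S',e^-)\le\rho_1$ there.

After truncation at $r'\in S'$, the interval has length at most
$$2a+(h-y_{e^-}-a)_++|y_{e^-}-y_{r'}|.$$
The far child consists of the intervals longer than $4a$. By Markov's inequality, its mass is at most $10\rho_1/(2a)\le p/B$.

Along every other edge of the tree, $p$ is unchanged and the mass grows by a factor of at most $1+\theta$. This proves the second claim. □

**Theorem 3.** *Let $\varphi$ be the function at the root.*

*(a) For every constraint $e$ and every $0<\tau\le1$,*
$$\Pr\bigl[\varphi(e^+)-\varphi(e^-)>200L\ell_e+\tau\bigr]\le B^4z_e/\tau+n^{-10}.$$

*(b) For every twin, $0\le\varphi(v')-\varphi(v)\le n^3$ and $\mathbb E[\varphi(v')-\varphi(v)]\ge1/4$.*

**Proof.** (a) In a reached cell, let $z_C$ be the mass on which $x$ violates $e$. Split $\int(y_{e^+}-y_{e^-})_+$ as $a_C+b_C$, where $b_C$ is the contribution of that mass. Then
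$$a_C\le2p\ell_e,\qquad b_C\le\sigma z_C.$$
For a fixed center, the sum of $z$ over its children is at most $(1+\theta)z_C$, and likewise for $b$.

We define nonnegative random variables $X_C,Y_C$ whose sum bounds $\varphi_C(e^+)-\varphi_C(e^-)$ whenever no cell aborts.

At a leaf, take $X_C=a_C$ and $Y_C=b_C$. At any other stopping cell, Lemma 4 bounds the increment by
$$2(a_C+b_C)-D_C(e^+,e^-)+18\rho_2\le2(a_C+b_C)-\rho_1/2.$$
Take $X_C=2a_C$. Take $Y_C=2b_C$ if $b_C\ge\rho_1/8$, and $Y_C=0$ otherwise.

At the remaining cells, use zero if the cell aborts. Otherwise, an upper cell inherits the variables of its winning child. A lower cell adds to the variables of its winning near child the quantities
$$X'=Z(b+X_{\rm far})-Z(b),\qquad Y'=Z(b+X_{\rm far}+Y_{\rm far})-Z(b+X_{\rm far}),$$
where $b=\varphi_{\rm far}(e^-)$ and $Z$ is the winner's staircase.

*The tail of $X$.* If $\ell_e=0$, then $X=0$. Otherwise, put
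$$\psi_C=\mathbb E\exp\bigl(X_C/(10p\ell_e)\bigr)-1.$$
At stopping cells, $\psi_C\le1/2$. By (3) and convexity, the corresponding quantity for $X'$ is at most $\psi_{\rm far}/B$. If all reached children have $\psi\le\psi^*\le1$, independence and Lemma 4 give
$$\psi_C\le e^{2\varepsilon}(1+2/B)\psi^*.$$
The depth is at most $L$, so $\psi_{\rm root}\le1$. Therefore $\Pr[X_{\rm root}>200L\ell_e]\le n^{-11}$.

*The tail of $Y$.* Induction using (3) gives $\mathbb EY_C\le4b_C$. Define
$$\chi_C=p\,\mathbb E\min\bigl(1,Y_C/(\tau p)\bigr).$$
At a leaf with $p\le n^{-12}$, this is at most $n^{-12}$. At every other stopping cell, it is at most $B^3z_C/\tau$.

For a staircase, (3) gives
$$p\,\mathbb E\min\bigl(1,Y'/(\tau p)\bigr)\le\chi_{\rm far}+p\,\mathbb EY_{\rm far}/\varpi\le\chi_{\rm far}+4B^3z_{\rm far}.$$
Thus, summing over eligible centers, an upper cell satisfies $\chi_C\le e^{2\varepsilon}\sum_S\pi(S)\chi_{C_S}$, and a lower cell satisfies
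$$\chi_C\le e^{2\varepsilon}\sum_S\pi(S)\bigl(\chi_{\rm near}+\chi_{\rm far}+4B^3z_{\rm far}\bigr).$$

Weight each reached cell by the product of the probabilities $\pi$ along its path. At each depth, the weighted sum of $z_C$ is at most $2z_e$. The leaves have total weight at most $2^{\rm depth}\le n$. Unrolling the recurrence yields
$$\Pr[Y_{\rm root}\ge\tau]\le\chi_{\rm root}\le O(LB^3)z_e/\tau+2n^{-11}.$$
Adding the tail of $X$ and the abort probability proves (a).

(b) Every cell has $P_C(v')\ge P_C(v)$, and all operations are monotone. Hence $\Gamma_C=\varphi_C(v')-\varphi_C(v)\ge0$. The upper bound follows from Lemma 4.

Follow eligible centers, and take only near children at lower cells. Along such a path $p=1$. At its non-leaf cells $D_C(v,v')\le2<\rho_1$, so the twin stops only at a leaf.

The difference $P_C(v')-P_C(v)$ is the mass of the event that $x_{v'}=x_v+1$ and $l\le x_v<h$. At the root it is at least $1/2$. Truncation with margin $a$ destroys this event only if the value at the anchor differs from $y_r$ by at least $a$. That has mass at most $\rho_1/a\le1/B$. By Lemma 5, discarding a far child loses at most another $1/B$. Including the factors $1-\theta$, the difference at the leaf is at least $0.4$.

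Without an abort, $\Gamma_C$ is at least the value of $\Gamma$ in the winning child, or in the winning near child at a lower cell. By Lemma 4,
$$\mathbb E\Gamma_C\ge e^{-4\varepsilon}\min_{C'}\mathbb E\Gamma_{C'}-n^{-\omega(1)},$$
where $C'$ ranges over these children for eligible centers. Iterating over at most $L$ levels proves (b). □

The real random numbers can be sampled to polynomially many bits. The resulting error is negligible and is absorbed by halving $\tau$. All inequalities needed for feasibility below are checked exactly.

## 6. IGMF under Sum-Type Distances

Among the numbers $2^jw_e$ with $0\le j\le\lceil\log_2m\rceil$, there is a value $\Omega$ with $\mathrm{OPT}\le\Omega\le2\,\mathrm{OPT}$. We try all of them and analyze this one. Arcs with $w_e>\Omega$ are treated as non-removable.

A *candidate* is a vector $z$ with $1/m\le z_e\le2$ on removable arcs, $z_e=0$ elsewhere, and $w\cdot z\le4\Omega$. A *cut* for $z$ is a linear inequality that $z$ violates and that every $z'\ge\mathbf1_{F^*}$ satisfies. We show how to obtain from any candidate either a cut or a solution of cost $O(B^7)\,w\cdot z$. In this section, $L$ and $B$ are the parameters for $2n$ variables.

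Let $d(v)$ be the distance from $v$ to $t$ in $G_f$ under the lengths $z$. If $d(s)<1$, a shortest $s$–$t$ path $\mathcal P$ gives the cut $z(\mathcal P)\ge1$.

Otherwise, let $U=\{v:d(v)\le\vartheta\}$, and delete all arcs entering $U$. By averaging, some $\vartheta\in[0,1/2)$ gives cost at most $2w\cdot z$. No non-removable arc enters $U$. Since $s\notin U$, it remains to destroy the negative cycles inside $U$. For each $v\in U$, fix a path $\mathcal P_v$ to $t$ with $z(\mathcal P_v)\le1/2$.

For a potential $\phi$ and an arc $e=(v_1,v_2)$, write $c^\phi_e=c_e+\phi(v_1)-\phi(v_2)$. The potential is *$\Delta$-feasible* on a graph if $c^\phi_e\ge-\Delta$ on all its arcs.

**Lemma 6.** *Let $\phi$ be $\Delta$-feasible on a subgraph $H$ of $G_f[U]$, and let $\Delta'=\Delta n^{-O(\log n)}$. A randomized procedure returns either a cut, or a set $F$ of removable arcs and a potential that is $\Delta'$-feasible on $H-F$. With $\alpha=B^6$, each arc is returned in $F$ with probability at most $\alpha z_e$. The expected time is $n^{O(\kappa)}$ times a polynomial in the input length.*

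**Proof.** We first decrease $\Delta$ slightly. Put
$$b_e=\min\bigl(n,\max(-1,\lceil2c^\phi_e/\Delta\rceil)\bigr).$$
A simple cycle of nonnegative $c$-length has nonnegative $b$-length.

For each node $v$, introduce a twin $(v,v')$ with $q_v=z(\mathcal P_v)$. Also add the constraint $x_{v'}-x_v\le1$ with violation bound zero. For each arc $e=(v_1,v_2)$, add one of the following constraints, with bound $z_e$:
$$x_{v_2}-x_{v_1}\le b_e\quad\text{if }b_e\ge0,\qquad x_{v_2'}-x_{v_1}\le0\quad\text{if }b_e=-1.$$

Call a node *live* if it reaches $t$ in $G_f-F^*$. The live nodes of $H-F^*$ induce no negative cycle. Shortest path distances therefore give them labels $x_v\in\{1,\dots,n\}$ that respect the lengths $b$. Put $x_{v'}=x_v+1$ at live nodes, and $x_v=x_{v'}=0$ elsewhere.

This assignment violates only constraints of arcs in $F^*$. Moreover, $F^*$ meets $\mathcal P_v$ whenever $v$ is not live. By Lemma 1, every generated system is feasible for every $z'\ge\mathbf1_{F^*}$. If Algorithm 1 reports infeasibility, Farkas' lemma therefore gives a cut.

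Otherwise, add $Q=\Theta(\log^2n)$ independent functions from Theorem 3, with $\tau=1/Q$. Round the sum down to obtain an integer function $\Psi$.

In one sample, each twin difference is nonnegative and at most $(2n)^3$, has mean at least $1/4$, and is $O(\log n)$ except with probability $n^{-10}$. By a Chernoff bound, all twins satisfy $\Psi(v')-\Psi(v)\ge2$, except with probability $n^{-9}$.

Put $J=200LQ$. Each arc satisfies
$$\Psi(v_2)-\Psi(v_1)\le\begin{cases}-1,&b_e=-1,\\J(b_e+1),&b_e\ge0,\end{cases}$$
except with probability $O(Q^2B^4z_e)+n^{-8}$. Resample if a non-removable arc fails, and otherwise delete the failing arcs. Since $z_e\ge1/m$ on removable arcs, each arc is deleted with probability at most $B^5z_e$.

Replace $\phi$ by $\phi+\Delta\Psi/(4J)$. A remaining arc with $b_e=-1$ gains at least $\Delta/(4J)$ in reduced length. Every other remaining arc has new reduced length at least
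$$(b_e-1)\Delta/2-(b_e+1)\Delta/4\ge-3\Delta/4.$$
So $\Delta$ decreases by the factor $1-1/(4J)$. Repeating $O(J\log^2n)\le B$ times proves the lemma. □

Repeating Lemma 6 directly would make the cost depend on the bit length of the gains. The next lemma avoids this by charging deletions to nodes whose component is halved. Define
$$\mu(v)=\frac{w\cdot z}{n}+\sum_{e\text{ incident to }v}w_ez_e.$$
The total mass $\mu$ is at most $3w\cdot z$. First delete all arcs with $\alpha z_e>1/8$, at cost at most $8\alpha\,w\cdot z$. Below, components are weakly connected components, and $|H|$ is the number of nodes of $H$.

**Lemma 7.** *Let $H$ be a subgraph of what remains of $G_f[U]$, with a $\Delta$-feasible potential. We can find either a cut, or a set $F$ of removable arcs and a spanning subgraph $H'\subseteq H-F$ such that:*

1. *$H'$ contains every negative simple cycle of $H-F$;*
2. *$H'$ has a known $\Delta/2$-feasible potential;*
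3. *$w(F)=O(\alpha\log^3n)\,\mu(Y)$, where $Y$ is the set of nodes whose components in $H'$ have at most $|H|/2$ nodes.*

*The expected time is as in Lemma 6.*

**Proof.** Let $I=\lceil\log_2(3n)\rceil+1$. For $0\le i\le I$, put
$$\epsilon_i=\Delta n^{-4(I+1-i)},\qquad a_i=\frac1{20}+\frac{i}{20I}.$$
Set $\Delta'=\epsilon_0n^{-4}$.

Draw a pool of $\Theta(m\log n)$ independent outputs $(F^j,\phi^j)$ from Lemma 6, and stop if any call gives a cut. Repeat until every arc belongs to at most a $2\alpha z_e$ fraction of the sets $F^j$. By a Chernoff bound, the expected number of attempts is constant.

For a node $r$, let $Y_i(r)$ be the set of nodes $v$ for which the $(1-a_i)$- and $a_i$-quantiles of $\phi^j(v)-\phi^j(r)$ over the pool differ by more than $\epsilon_i$. These sets decrease with $i$.

We shall draw $k=\Theta(\log^3n)$ members of the pool, uniformly and independently. The properties required of this draw are checkable. They hold together with constant probability by the Chernoff and Markov inequalities, so we redraw until they hold.

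We also use the following observation. Under an $\epsilon$-feasible potential, an arc of reduced length greater than $n\epsilon$ lies on no negative simple cycle. If all such arcs are discarded for each of two $\epsilon$-feasible potentials, the difference of these potentials varies by at most $n^2\epsilon$ on each remaining component.

*Case 1. Every $r$ has $|Y_0(r)|\ge|H|/2$.*

Require that, for every $r$ and $v\in Y_0(r)$, two drawn values of $\phi^j(v)-\phi^j(r)$ differ by more than $\epsilon_0$. Let $F$ be the union of the drawn sets, and require $w(F)=O(k\alpha)\mu(H)$.

Apply the observation to all drawn potentials to obtain $H'$. The component of $r$ then avoids $Y_0(r)$. Hence every component has at most $|H|/2$ nodes, and all three claims follow.

*Case 2. Some $r$ has $|Y_0(r)|<|H|/2$.*

Fix this $r$, write $Y_i=Y_i(r)$, and normalize the potentials to vanish at $r$. Every node has mass at least $w\cdot z/n$, so there is an $i<I$ with $\mu(Y_i)\le2\mu(Y_{i+1})$.

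Put $\bar a=(a_i+a_{i+1})/2$. Let $\phi^-(v)$ and $\phi^+(v)$ be the $\lceil\bar ak\rceil$-th smallest and largest drawn values at $v$. Require
$$\phi^+-\phi^-\le\epsilon_i\ \text{ outside }Y_i,\qquad\phi^+-\phi^->\epsilon_{i+1}\ \text{ on }Y_{i+1}.\tag{4}$$
Also require that every arc lies in fewer than $k/2$ drawn sets; its frequency in the pool is at most $1/4$.

Let $F$ consist of the arcs in the drawn sets that have an endpoint in $Y_i$. Since $Y_i$ was fixed before the draw, we may require
$$w(F)=O(k\alpha)\mu(Y_i)=O(k\alpha)\mu(Y_{i+1}).$$

We claim that both $\phi^-$ and $\phi^+$ are $2\epsilon_i$-feasible on $H-F$. On an arc in no drawn set, this holds because order statistics preserve a common difference inequality.

Any other remaining arc has both endpoints outside $Y_i$. At most $4\bar ak\le0.4k$ drawn potentials fall outside $[\phi^-,\phi^+]$ at one of its endpoints. Thus some drawn potential is $\Delta'$-feasible on the arc and lies in this interval at both endpoints. Together with (4), this proves the claim.

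Apply the observation to $\phi^-$ and $\phi^+$ to obtain $H'$. Since $\epsilon_{i+1}>(2n^2+1)\epsilon_i$, every component that meets $Y_{i+1}$ is contained in $Y_i$. It therefore has fewer than $|H|/2$ nodes. This proves the three claims. □

**Algorithm 2: Approximating IGMF under $l_1$ or $H_1$**

**Input:** A feasible instance of IGMF.
**Output:** A modified capacity vector $\bar u$.

1. For each guess $\Omega$, run the ellipsoid method on the candidates $z$ for a polynomial number of iterations. At each candidate:
   - Compute $U$ and delete the arcs entering it. Delete the arcs with $\alpha z_e>1/8$.
   - Start with the zero potential and $\Delta=1+\max_e|c_e|$. Apply Lemma 7 recursively to the components, halving $\Delta$ each time, until $\Delta<\zeta/(2n)$.
   - If a cut is found, undo these deletions and pass the cut to the ellipsoid method. Otherwise, record the deleted set and finish this guess.
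2. Let $F$ be the cheapest recorded set. Put $\bar u(e)=f(e)$ on $F$, and $\bar u(e)=u(e)$ elsewhere.

**Proof of Theorem 1.** Consider a recorded set. Any remaining negative simple cycle in $U$ would lie in a final component, where its length would exceed $-\zeta/2$. This is impossible. No arc enters $U$, and $s\notin U$, so the solution is feasible.

A node's component is halved at most $\log_2n$ times. By Lemma 7, the total cost is
$$O(\alpha\log^4n)\,w\cdot z=O(B^7)\,\Omega.$$

For the correct guess, all points of the box $\mathbf1_{F^*}+[1/m,2/m]^{E'}$ are candidates, where $E'$ is the set of removable arcs. They satisfy every cut. The ellipsoid method therefore cannot receive a cut at every step for more than polynomially many iterations. A set is recorded, and its cost is
$$O(B^7)\,\mathrm{OPT}=(\log n)^{O(\log\log n/\log\kappa)}\,\mathrm{OPT}.$$

The number of halvings of $\Delta$ is polynomial in the input length. So are the number of calls to Lemma 7 and the bit lengths of all potentials. The time bound follows. □

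**Remark 1.** The proof uses the gains only through the rational lengths $c$. The same guarantee therefore holds for deleting a minimum-weight set of arcs that meets every negative cycle, with arbitrary rational lengths. It suffices to add an isolated source and a sink joined from every node by a non-removable arc.

## 7. Conclusions

We have shown that IGMF under the two sum-type distances can be approximated within $(\log n)^{O(\log\log n)}$ in expected polynomial time, for arbitrary positive rational gains. The degree of the polynomial is large, and we make no claim of practical efficiency.

We have not obtained a polylogarithmic ratio in polynomial time. The loss comes from the $O(\log\log n)$ stages in Section 4, whose radii differ by polylogarithmic factors. Reducing the number of stages, or the gaps between their radii, is a natural direction for future work.
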